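# Query-Answer Causality in Datalog: Search Problems and Intermediate Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a tuple is an actual cause for the answer to a fixed Datalog query is known to be in NP, and NP-hard for some queries. We ask which other complexities occur. For instances without exogenous tuples we give an exact answer: up to polynomial-time disjunctive reductions, the causality problems of Datalog queries are the prefix problems of NP search problems. In that setting one fixed query is equivalent to graph isomorphism, and another is Turing-equivalent to integer factoring. For instances with arbitrary exogenous tuples we prove that, if P ≠ NP, there is no dichotomy between tractable and NP-complete queries. Infinitely many intermediate degrees then occur, already for linear programs over one binary predicate.

---

A user who is surprised by a query answer usually wants to know which part of the data produced it. Meliou et al. (2010) made this question precise. The tuples of a database are divided into *endogenous* ones, which may be deleted, and *exogenous* ones, which may not. An endogenous tuple is an *actual cause* if deleting some other endogenous tuples makes the answer depend on it.

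For unions of conjunctive queries, causes can be recognized in polynomial time (Salimi and Bertossi, 2015a). For Datalog, Salimi and Bertossi (2015b) identified causes with the relevant hypotheses of an abduction problem. They concluded that the problem is NP-complete in data, meaning that it is in NP for every program and NP-hard for some. This determines the worst case, but not the complexities that the other programs can have.

Later work has treated responsibility and integrity constraints (Bertossi and Salimi, 2017), the combined complexity of relevance for conjunctive and ontology-mediated queries (Bienvenu et al., 2026), and the minimal supports of recursive queries (Thapa and Staab, 2026). The closest query-by-query classification is due to Khalil and Kimelfeld (2023). They show that it is NP-complete to decide whether an edge has nonzero Shapley value, that is, whether it is a cause, for every regular path query with an infinite language. Finite languages give unions of conjunctive queries, so regular path queries have a dichotomy. To our knowledge, the corresponding question for Datalog has not been settled.

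Two things make it hard to prescribe the complexity of a causality problem. A Datalog program cannot test inequality or the absence of a tuple, so it cannot check that its input is a well-formed encoding. Also, an upper bound must cover every tuple of every instance, including instances that superimpose exponentially many encodings.

Our results, all about data complexity, are the following.

1. We characterize Datalog causality on instances **without exogenous tuples** (Theorem 2.10). The *prefix problem* of an NP search problem asks whether a given string can be extended to a solution.

   (a) Every prefix problem is equivalent, under polynomial-time disjunctive reductions, to the causality problem of a fixed Datalog query on such instances. The converse also holds.

   (b) Satisfiability yields the known NP-completeness result as a special case. Graph isomorphism is realized too, and so is factoring under Turing reductions.

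2. We study instances **with arbitrary exogenous tuples**, for linear programs over one binary predicate.

   (a) We define a family of queries indexed by the sets of primes that contain 2 and 3. Causality is tractable when the set is finite, and NP-complete when it omits only finitely many primes.

   (b) If P ≠ NP, the family contains linear programs whose causality problems are neither in P nor NP-hard. They fall into infinitely many polynomial-time Turing degrees (Theorem 3.7 and Corollary 3.8).

## 1 PRELIMINARIES AND DECISION PROBLEMS

Datalog programs are positive and have no built-in predicates. A boolean query is a program $\Pi$ with a propositional goal $\mathit{ans}$, and we write $D\models\Pi$ when $\Pi\cup D$ entails $\mathit{ans}$. A program is *linear* if each rule body has at most one intensional atom.

### 1.1 CAUSES AND DIAGNOSES

An instance is a disjoint union $D=D^n\cup D^x$ of endogenous and exogenous tuples.

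**Definition 1.1.** Let $\mathcal Q$ be a monotone boolean query.

(a) A tuple $\tau\in D^n$ is a *cause* if there is a *contingency set* $\Gamma\subseteq D^n$ with $D\setminus\Gamma\models\mathcal Q$ and $D\setminus(\Gamma\cup\{\tau\})\not\models\mathcal Q$.

(b) $\mathcal{CDP}(\mathcal Q)$ is the set of pairs $(D,\tau)$ in which $\tau$ is a cause. $\mathcal{CDP}^e(\mathcal Q)$ is its restriction to instances with $D^x=\emptyset$.

(c) A *diagnosis* is a subset-minimal $\Delta\subseteq D^n$ with $D^x\cup\Delta\models\mathcal Q$. □

A tuple is a cause iff it belongs to a diagnosis (Salimi and Bertossi, 2015b). Indeed, if $\tau\in\Delta$, then $D^n\setminus\Delta$ is a contingency set. If $\Gamma$ is a contingency set, then $D^n\setminus\Gamma$ contains a diagnosis, and that diagnosis contains $\tau$.

### 1.2 PREFIX PROBLEMS

All reductions run in polynomial time, and $\le_m$ denotes many-one reducibility. We write $L\le_d L'$ if an algorithm, on each input, either decides membership in $L$ or outputs a list of strings such that the input is in $L$ iff one of them is in $L'$. This *disjunctive* reducibility is transitive, and $\equiv_d$ is the associated equivalence.

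**Definition 1.2** (cf. Selman, 1988). A *verifier* is a polynomial-time predicate $V(x,y)$, together with a polynomial $m\ge1$ with natural coefficients. A *witness* for $x$ is a string $y\in\{0,1\}^{m(|x|)}$ that satisfies $V(x,y)$. The *prefix problem* of $V$ is
$$\mathcal{PRE}(V)=\{(x,v)\mid v\text{ is a prefix of a witness for }x\}.\qquad\square$$

**Example 1.1.** In each of the following cases, witnesses are padded with zeros.

If the witnesses are the satisfying assignments of a formula, the prefix problem is NP-complete.

For graph isomorphism, let a witness list the images of the vertices in order. A prefix fixes some images and some bits of the next one. Trying all completions of that image gives isomorphism questions for graphs with individualized vertices, which reduce to graph isomorphism. Hence this prefix problem is $\equiv_d$-equivalent to graph isomorphism.

For factoring, let the only witness for an integer be its sorted list of prime factors. This can be verified in polynomial time (Agrawal et al., 2004), and the prefix problem is Turing-equivalent to factoring. □

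### 1.3 NET LENGTHS

Our schemas have one binary predicate $E$. We view an instance as a multigraph on its active domain, with one edge for each $E$-tuple. Walks, paths, cycles and components ignore edge directions unless they are called directed. Paths and cycles are simple. A loop and a pair of opposite edges both count as cycles.

The *net length* of a walk is its number of forward steps minus its number of backward steps. A graph is *balanced* if all its cycles have net length $0$. A balanced component has an integer *level function* $\lambda$, unique up to translation, with $\lambda(v)=\lambda(u)+1$ for every edge $E(u,v)$. Its levels form an interval.

Let $g(D)\ge0$ be the greatest common divisor of the net lengths of all cycles of $D$, with $g(D)=0$ if $D$ is balanced. The net length of every closed walk is a multiple of $g(D)$. Thus $D$ has a level function with values in $\mathbb Z/r\mathbb Z$ iff $r$ divides $g(D)$.

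## 2 CAUSALITY AND SEARCH PROBLEMS

We pass from prefix problems to causality through an intermediate problem on binary words. We write $\mathrm{wt}(w)$ for the number of ones of $w$, and $w\le u$ for the coordinatewise order on words of equal length.

**Definition 2.1.** The *slice problem* of $K\subseteq\{0,1\}^*$ is
$$\mathcal{SL}(K)=\{(u,k)\mid 1\le k\le|u|,\text{ and some }w\in K\text{ has }w\le u\text{ and }\mathrm{wt}(w)=k\}.\qquad\square$$

### 2.1 BACKGROUND ON LIST DECODING AND DATALOG OVER WORDS

We use two published results.

**Theorem 2.1** (Guruswami and Sudan, 1999). *Let $\mathbb F$ be a finite field, $Y\subseteq\mathbb F\times\mathbb F$, $m\ge1$ and $t>\sqrt{m|Y|}$. The polynomials of degree at most $m$ whose graphs contain at least $t$ points of $Y$ can be listed in time polynomial in $m$ and $|\mathbb F|$.*

The *structure of a nonempty word* has its positions as elements, and the relations $\mathit{First}$, $\mathit{Last}$, $\mathit{Succ}$, $\mathit{Zero}$ and $\mathit{One}$.

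**Theorem 2.2** (Papadimitriou, 1985; see also Abiteboul et al., 1995). *For every $K\in\mathrm P$ there is a constant-free Datalog program that derives its goal on the structure of a nonempty word $w$ iff $w\in K$.*

### 2.2 FROM PREFIX PROBLEMS TO SLICE PROBLEMS

If witnesses were encoded bit by bit, an instance of the slice problem could prescribe any subset of their bits. That may be harder than prescribing a prefix. We need an encoding in which every restriction amounts to a short list of prefixes.

The first ingredient is a family of sets, almost all of which estimate the density of any given set. It comes from a standard concatenated code, in the spirit of the extractor codes of Ta-Shma and Zuckerman (2004).

**Lemma 2.3.** *Let $m\ge1$ and $\varepsilon=1/(3(m+1))$. There are a set $\Omega$, an integer $d$ with $md\le\varepsilon|\Omega|$, and a $d$-element set $I_v\subseteq\Omega$ for every binary string $v$ with $1\le|v|\le m$, such that:*

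*(a) $\Omega$, $d$ and each $I_v$ are computable in time polynomial in $m$, and $|\Omega|$ is nondecreasing in $m$.*

*(b) Given $U\subseteq\Omega$, one can list in time polynomial in $m$ the set*
$$\mathit{Dev}(U)=\Big\{v\ \Big|\ \Big|\frac{|U\cap I_v|}{d}-\frac{|U|}{|\Omega|}\Big|>\varepsilon\Big\}.$$

**Proof.** Let $s$ be the least power of two with $s\ge m/\varepsilon$, and $q$ the least power of two with $q\ge64ms/\varepsilon^4$. Fix a map $\pi:\mathbb F_q\to[s]$ whose fibres have equal size. Let $H$ be the family of maps $c\mapsto\pi(\alpha c+\beta)$, indexed by $(\alpha,\beta)\in\mathbb F_q^2$. For uniform $h\in H$ and $c\ne c'$, the values $h(c)$ and $h(c')$ are uniform and independent.

For $v=v_1\cdots v_j$, put $f_v(z)=z^j+\sum_{i=1}^jv_iz^{i-1}$. These polynomials are distinct and have degree at most $m$. Define
$$\Omega=\mathbb F_q\times H\times[s],\qquad I_v=\{(a,h,h(f_v(a)))\mid a\in\mathbb F_q,\ h\in H\}.$$
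Then $d=q^3$ and $md/|\Omega|=m/s\le\varepsilon$, and (a) holds.

For (b), put
$$\delta(a,c)=\Pr_h[(a,h,h(c))\in U]-\Pr_{h,r}[(a,h,r)\in U],$$
where $h\in H$ and $r\in[s]$ are uniform. On the uniform probability space $H\times[s]$, consider the functions $\varphi_c(h,r)=s\cdot[h(c)=r]-1$. They have squared norm $s-1$, and they are orthogonal by pairwise independence. The number $\delta(a,c)$ is the inner product of $\varphi_c$ with the indicator of $\{(h,r)\mid(a,h,r)\in U\}$. Bessel's inequality therefore gives $\sum_c\delta(a,c)^2\le s$ for each $a$. Hence
$$Y=\{(a,c)\mid|\delta(a,c)|>\varepsilon/2\}$$
has at most $4sq/\varepsilon^2$ elements.

The difference $|U\cap I_v|/d-|U|/|\Omega|$ is the average of $\delta(a,f_v(a))$ over $a$, and $|\delta|\le1$. So, for $v\in\mathit{Dev}(U)$, the graph of $f_v$ contains more than $\varepsilon q/2$ points of $Y$. The choice of $q$ gives $(\varepsilon q/2)^2>4msq/\varepsilon^2\ge m|Y|$. We list the candidate polynomials by Theorem 2.1 and test each of them. □

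We now impose thresholds that decrease along a string.

**Definition 2.2.** Put $\theta_j=3\varepsilon(m+1-j)$ for $1\le j\le m$. A set $U\subseteq\Omega$ *enables* a string of length at most $m$ if every nonempty prefix $v$ of that string satisfies $|U\cap I_v|\ge\theta_{|v|}d$. □

Enabling is monotone in $U$, and $\Omega$ enables every string.

**Lemma 2.4.** *Let $U\subseteq\Omega$, and let $y$ range over $\{0,1\}^m$.*

*(a) If $U$ enables $y$, then so does a subset of $U$ of size at most $md$.*

*(b) If $|U|\le md$, the strings $y$ enabled by $U$ can be listed in polynomial time.*

*(c) One can compute in polynomial time a list $\Lambda(U)$ such that $U$ enables $y$ iff $y$ has a prefix in $\Lambda(U)$.*

**Proof.** (a) Intersect $U$ with the union of the $I_v$ over the nonempty prefixes $v$ of $y$.

(b) Here $|U|/|\Omega|\le\varepsilon$, while an enabled $y$ has $|U\cap I_y|/d\ge3\varepsilon$. So $y\in\mathit{Dev}(U)$.

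(c) Let $Z$ consist of the empty string and all prefixes of members of $\mathit{Dev}(U)$. Let $\Lambda(U)$ consist of the enabled strings of two kinds:

- strings of length $m$ in $Z$;
- strings outside $Z$ that are obtained by appending one bit to a member of $Z$.

An enabled $y$ has a prefix in $\Lambda(U)$, namely $y$ itself if $y\in Z$, and otherwise its shortest prefix outside $Z$.

Conversely, let $v\in\Lambda(U)\setminus Z$, and put $\rho=|U|/|\Omega|$. Since $v$ is enabled and is not in $\mathit{Dev}(U)$, we have $\theta_{|v|}\le\rho+\varepsilon$. No extension of $v$ is in $\mathit{Dev}(U)$. So every proper extension $v'$ of length at most $m$ satisfies
$$|U\cap I_{v'}|/d\ \ge\ \rho-\varepsilon\ \ge\ \theta_{|v|}-2\varepsilon\ >\ \theta_{|v'|}.$$
Thus every $y$ that extends $v$ is enabled. □

**Proposition 2.5.** *For every verifier $V$ there is $K\in\mathrm P$ with $\mathcal{PRE}(V)\le_m\mathcal{SL}(K)\le_d\mathcal{PRE}(V)$.*

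**Proof.** Encode pairs $(x,v)$ by nonempty binary strings $z$ with $|z|\ge|x|$. A *solution* of such a $z$ is a string in $\{0,1\}^{m(|z|)}$ whose first $m(|x|)$ bits form a witness for $x$ with prefix $v$. Strings that encode no pair have no solutions.

Whether $z$ has a solution with a given prefix $v'$ is a single query to $\mathcal{PRE}(V)$. We truncate $v'$ to at most $m(|x|)$ bits, check that it is prefix-comparable with $v$, and ask about the longer of the two.

For $n\ge1$, apply Lemma 2.3 with $m=m(n)$, and put
$$W_n=([n]\times\{0,1\})\sqcup\Omega,\qquad k_n=n+md.$$
The size $|W_n|$ is strictly increasing and polynomially bounded in $n$. We identify subsets of $W_n$ with words of length $|W_n|$. A subset *clashes* if it contains both $(i,0)$ and $(i,1)$ for some $i$. It *spells* $z\in\{0,1\}^n$ if its part outside $\Omega$ is $\{(i,z_i)\mid i\in[n]\}$. It is *good* if it clashes, or if it spells some $z$ and its part in $\Omega$ enables a solution of $z$.

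Let $K$ consist of the good sets $X\subseteq W_n$ with $|X|=k_n$, for all $n$. A set of size $k_n$ that spells a string has exactly $md$ elements in $\Omega$. So $K\in\mathrm P$ by Lemma 2.4(b).

Every superset of a good set is good. By Lemma 2.4(a), and since $k_n\ge2$, every good set has a good subset of size at most $k_n$. Consequently, for $U\subseteq W_n$,
$$(U,k_n)\in\mathcal{SL}(K)\iff|U|\ge k_n\text{ and }U\text{ is good}.$$
All other inputs of $\mathcal{SL}(K)$ are negative.

The map $z\mapsto(\{(i,z_i)\mid i\in[n]\}\cup\Omega,\ k_n)$, with $n=|z|$, is therefore a many-one reduction from $\mathcal{PRE}(V)$. In the other direction, the only case that is not decided directly is that of a set $U$ of size at least $k_n$ that spells some $z$. By Lemma 2.4(c), it is good iff $z$ has a solution with a prefix in $\Lambda(U\cap\Omega)$. This is a disjunction of polynomially many queries to $\mathcal{PRE}(V)$. □

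### 2.3 A DATALOG QUERY FOR A SLICE PROBLEM

Fix $K\in\mathrm P$. The schema consists of $E$ and five unary predicates $A,B,C,M,F$. Unary tuples are called *marks*.

**Definition 2.3.** (a) A *frame* is a triple of marks $A(a),C(c),B(b)$ in one balanced component, with $\lambda(a)<\lambda(c)\le\lambda(b)$. Given a frame, we normalize $\lambda(a)=0$ and put $k=\lambda(c)$ and $\ell=\lambda(b)$. The *word of the frame* is $u\in\{0,1\}^\ell$, where $u_i=1$ iff the component has an $M$-mark on level $i$.

(b) A *selection* for the frame is a set of marks of its component. It consists of the three marks of the frame, together with one of the following:

- $k+1$ $M$-marks on distinct levels in $[\ell]$;
- one $F$-mark on level $0$, and $k$ $M$-marks on distinct levels in $[\ell]$, such that the length-$\ell$ characteristic word of these levels is in $K$.

(c) The query $\mathcal Q_K$ is true iff some unbalanced component contains a mark, or some balanced component contains a selection. □

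A selection contains exactly one frame and has $k+4$ marks. So *no selection properly contains another*. Also, a frame has a selection iff
$$\mathrm{wt}(u)>k,\quad\text{or}\quad\mathrm{wt}(u)=k,\ u\in K\text{ and there is an }F\text{-mark on level }0.\tag{1}$$

**Example 2.1.** Take the directed path $0\to1\to2\to3$ with marks $A(0)$, $F(0)$, $C(2)$, $B(3)$, $M(1)$, $M(2)$ and $M(3)$. Its only frame has $k=2$ and $u=111$, so the query is true for every $K$. The tuple $F(0)$ is a cause iff $K$ contains one of $110$, $101$, $011$. If we add $E(3,0)$, the component becomes unbalanced, and every tuple is a cause regardless of $K$. □

To define $\mathcal Q_K$ without negation, we use the pseudo-complements of Berkowitz (1982). In a word of weight $k$, a position carries a zero iff there are $k$ ones elsewhere.

**Proposition 2.6.** *$\mathcal Q_K$ is definable in Datalog.*

**Proof.** Start with the rules
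$$\begin{aligned}
&\mathit{Eq}(x,x)\leftarrow E(x,y).\qquad\mathit{Eq}(y,y)\leftarrow E(x,y).\\
&\mathit{Eq}(x,z)\leftarrow\mathit{Eq}(x,y),\mathit{Eq}(y,z).\\
&\mathit{Eq}(x',y')\leftarrow\mathit{Eq}(x,y),E(x,x'),E(y,y').\\
&\mathit{Eq}(x,y)\leftarrow\mathit{Eq}(x',y'),E(x,x'),E(y,y').\\
&\mathit{Nx}(x,y)\leftarrow\mathit{Eq}(x,x'),E(x',y'),\mathit{Eq}(y',y).
\end{aligned}$$
Let $\mathit{Lt}$ be the transitive closure of $\mathit{Nx}$, and put $\mathit{Le}=\mathit{Lt}\cup\mathit{Eq}$ and $\mathit{Ne}=\mathit{Lt}\cup\mathit{Lt}^{-1}$. Isolated vertices play no role in $\mathcal Q_K$, so we ignore them.

A nonempty walk of net length $0$ either splits into two shorter such walks, or consists of one such walk between two steps of opposite directions. So $\mathit{Eq}(x,y)$ holds iff there is a walk of net length $0$ from $x$ to $y$. It follows that $\mathit{Nx}$ and $\mathit{Lt}$ describe the walks of net length $1$ and of positive net length. In particular, $\mathit{Lt}(x,x)$ holds iff the component of $x$ is unbalanced. We add $\mathit{ans}\leftarrow R(x),\mathit{Lt}(x,x)$ for each of the five unary predicates $R$.

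All remaining predicates carry three extra arguments $a,c,b$. All remaining rule bodies include $A(a),C(c),B(b),\mathit{Lt}(a,c),\mathit{Le}(c,b)$. We omit both from the notation.
$$\begin{aligned}
&\mathit{Win}(x)\leftarrow\mathit{Lt}(a,x),\mathit{Le}(x,b).\\
&\mathit{First}(x)\leftarrow\mathit{Nx}(a,x).\qquad\mathit{Last}(x)\leftarrow\mathit{Eq}(x,b).\\
&\mathit{Succ}(x,y)\leftarrow\mathit{Win}(x),\mathit{Win}(y),\mathit{Nx}(x,y).\\
&\mathit{One}(x)\leftarrow\mathit{Win}(x),\mathit{Eq}(x,y),M(y).\\
&\mathit{Cnt}(i,a,a)\leftarrow\mathit{Le}(a,i).\\
&\mathit{Cnt}(i,x',y)\leftarrow\mathit{Cnt}(i,x,y),\mathit{Nx}(x,x').\\
&\mathit{Cnt}(i,x',y')\leftarrow\mathit{Cnt}(i,x,y),\mathit{Nx}(x,x'),\mathit{Nx}(y,y'),\mathit{One}(x'),\mathit{Ne}(x',i).\\
&\mathit{Zero}(i)\leftarrow\mathit{Win}(i),\mathit{Cnt}(i,b,c).\\
&\mathit{ans}\leftarrow\mathit{One}(i),\mathit{Zero}(i).\\
&\mathit{ans}\leftarrow\mathit{Cnt}(a,b,c),\mathit{Acc}.
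\end{aligned}$$
The goal $\mathit{ans}$ stays propositional. The predicate $\mathit{Acc}$ is the goal of the program for $K$ from Theorem 2.2, whose rules are included with the same conventions.

If the component of $a$ is unbalanced, it contains the mark $A(a)$. The query is then true, and these rules do no harm. Otherwise $a,c,b$ give a frame. For a vertex $i$ of its component with $\lambda(i)\ge0$, the atom $\mathit{Cnt}(i,b,c)$ holds iff $u$ has at least $k$ ones outside position $\lambda(i)$. There are three cases for the last two rules.

- If $\mathrm{wt}(u)<k$, neither rule applies.
- If $\mathrm{wt}(u)>k$, the first rule applies.
- If $\mathrm{wt}(u)=k$, then $\mathit{Zero}$ is the complement of $\mathit{One}$ in $\mathit{Win}$, and $\mathit{Cnt}(a,b,c)$ holds. The structure defined on $\mathit{Win}$ is the structure of $u$ with each position replaced by one or more copies. The two structures are homomorphically equivalent, so $\mathit{Acc}$ holds iff $u\in K$.

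To complete the program, add the atoms $\mathit{Eq}(a,f),F(f)$ to the body of the last rule. A frame then derives $\mathit{ans}$ exactly under condition (1). □

### 2.4 THE CAUSES OF THE SLICE QUERY

In this subsection all tuples are endogenous. A *lollipop* consists of one mark, an unbalanced cycle, and a path from the marked vertex that meets the cycle exactly in its last vertex. The path may have length zero. A *selection tree* is an instance whose graph is a tree, whose marks form a selection of that instance, and whose leaves are all marked.

**Lemma 2.7.** *The diagnoses for $\mathcal Q_K$ in $D$ are the lollipops and the selection trees contained in $D$.*

**Proof.** Instances of both kinds satisfy $\mathcal Q_K$. An unbalanced component with a mark contains a lollipop. A balanced component with a selection contains a selection tree, because a connected subgraph inherits the level function. So every diagnosis is of one of the two kinds.

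A proper subinstance of a lollipop has no marked unbalanced component, and too few marks for a selection. In a selection tree, every edge separates two marked leaves. Hence each component of a proper subinstance contains only a proper subset of the marks, and so contains no selection. □

A *block* is a loop, a bridge, or a maximal loopless 2-connected subgraph, where a cycle of two edges counts as 2-connected. Let $\tau$ be an edge of a block $\beta$ in a component $G$. After the edges of $\beta$ are deleted from $G$, each remaining component contains exactly one vertex of $\beta$. For a vertex $v$ of $G$, call that vertex of its component the *projection* $\mathrm{pr}(v)$. We use two standard facts.

**(B1)** There is a path from $v$ to $v'$ through $\tau$ iff $\mathrm{pr}(v)\ne\mathrm{pr}(v')$.

If the projections agree, such a path would visit their common value twice. If they differ, subdivide $\tau$ in $\beta$ by a new vertex, and add a second new vertex adjacent to both projections. The result is 2-connected, so some cycle passes through both new vertices. This gives a path through $\tau$ between the projections, which extends to $v$ and $v'$.

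**(B2)** If $\beta$ is unbalanced, then $\tau$ lies on an unbalanced cycle.

Take an unbalanced cycle of $\beta$, and suppose that it avoids $\tau$. By Menger's theorem, some path through $\tau$ meets it exactly in the two ends of the path. This creates two cycles through $\tau$ whose net lengths differ by a nonzero number.

**Proposition 2.8.** $\mathcal{SL}(K)\le_m\mathcal{CDP}^e(\mathcal Q_K)\le_d\mathcal{SL}(K)$.

**Proof.** Given $(u,k)$ with $1\le k\le|u|$, take the directed path $0\to1\to\cdots\to|u|$. Give it the marks $A(0)$, $F(0)$, $C(k)$, $B(|u|)$, and $M(i)$ whenever $u_i=1$. By Lemma 2.7, $F(0)$ is a cause iff it belongs to a selection, that is, iff $(u,k)\in\mathcal{SL}(K)$.

For the other reduction, let $(D,\tau)$ be arbitrary. Diagnoses are connected, so only the component $G$ of $\tau$ matters. If $\tau$ is an edge, projections refer to its block $\beta$.

*Case 1: $G$ is unbalanced.* We decide this case in polynomial time. If $G$ has no mark, it contains no cause. Otherwise every mark lies in a lollipop and is a cause.

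It remains to consider an edge $\tau$ when $G$ has a mark. Call a vertex an *anchor* if it is marked or lies in an unbalanced block. We claim that $\tau$ is a cause iff $\beta$ is unbalanced or two anchors have different projections.

If $\tau$ is a cause, then by Lemma 2.7 it lies on an unbalanced cycle or on a path between two anchors. The condition follows from (B1).

Conversely, if $\beta$ is unbalanced, then (B2) puts $\tau$ in a lollipop. Suppose that $\beta$ is balanced and two anchors have different projections. Each unbalanced block projects to a single vertex, and both kinds of anchors exist. So some marked vertex and some unbalanced cycle have different projections. By (B1), there is a path through $\tau$ from the marked vertex to a vertex of the cycle. It can meet the cycle only after its last edge in $\beta$. Cutting it at its first vertex on the cycle gives a lollipop that contains $\tau$.

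Blocks, their balance and the projections are computable in polynomial time, so the claim settles this case.

*Case 2: $G$ is balanced.* By Lemma 2.7, a mark is a cause iff it belongs to a selection. An edge $\tau$ is a cause iff some selection has two marks with different projections. Necessity follows from (B1). For sufficiency, take a path through $\tau$ between the two marks, extend it to a spanning tree of $G$, and repeatedly delete leaves that carry no mark of the selection.

For a frame $A(a),C(c),B(b)$, let $N$ be the union of its selections. Each of them contains $A(a)$. So $\tau$ is a cause iff some frame satisfies the appropriate one of these conditions:

- $\tau$ is a mark and $\tau\in N$;
- $\tau$ is an edge and some mark in $N$ has a projection other than $\mathrm{pr}(a)$.

Both conditions are monotone in $N$. Let $N_0$ consist of the frame and all $M$-marks of $G$ on levels in $[\ell]$. Let $N_1$ consist of the $F$-marks of $G$ on level $0$.

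- If $\mathrm{wt}(u)\le k$, then $N=N_0\cup N_1$ when (1) holds, and $N=\emptyset$ otherwise.
- If $\mathrm{wt}(u)>k$, then $N=N_0\cup N_1$ when $(u,k)\in\mathcal{SL}(K)$, and $N=N_0$ otherwise.

Thus the condition for each frame is either decided in polynomial time or equivalent to $(u,k)\in\mathcal{SL}(K)$. There are at most $|D|^3$ frames, which gives a disjunctive reduction. □

### 2.5 THE CHARACTERIZATION

The passage from causality back to prefix problems also works with exogenous tuples.

**Proposition 2.9.** *For every boolean Datalog query $\Pi$, each of $\mathcal{CDP}(\Pi)$ and $\mathcal{CDP}^e(\Pi)$ is $\equiv_d$-equivalent to a prefix problem.*

**Proof.** On a well-formed input $(D,\tau)$, number the endogenous tuples $1,\dots,r$. Read the beginning of a witness as $r$ numbers of $\lceil\log_2(r+1)\rceil$ bits each. The verifier requires that a $0$ occurs, and that the numbers before the first $0$ list a contingency set for $\tau$ without repetitions. It ignores everything after the first $0$. A contingency set has at most $r-1$ elements, so $\tau$ is a cause iff the empty prefix can be extended.

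Conversely, consider a prefix that consists of complete numbers. If it contains a $0$, we decide it directly. Otherwise we reject it if it has a repetition, an illegal number, or the number of $\tau$. In the remaining case it lists a set $\Gamma_0$, and it can be extended iff $\tau$ is a cause in $D\setminus\Gamma_0$. An incomplete last number has at most $2r$ completions, and we take the disjunction over them. □

Propositions 2.5, 2.6, 2.8 and 2.9 together give our first main result.

**Theorem 2.10.** *(a) For every verifier $V$ there is a boolean Datalog query $\Pi$, over one binary and five unary predicates, with*
$$\mathcal{PRE}(V)\ \le_m\ \mathcal{CDP}^e(\Pi)\ \le_d\ \mathcal{PRE}(V).$$
*(b) A problem is $\equiv_d$-equivalent to $\mathcal{CDP}^e(\Pi)$ for some boolean Datalog query $\Pi$ iff it is $\equiv_d$-equivalent to a prefix problem.* □

With Example 1.1 we obtain the following.

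**Corollary 2.11.** *There are Datalog queries $\Pi_1,\Pi_2,\Pi_3$ such that $\mathcal{CDP}^e(\Pi_1)$ is NP-complete, $\mathcal{CDP}^e(\Pi_2)$ is $\equiv_d$-equivalent to graph isomorphism, and $\mathcal{CDP}^e(\Pi_3)$ is Turing-equivalent to factoring.* □

## 3 CAUSALITY WITH EXOGENOUS TUPLES

The upper bound in Proposition 2.8 uses the freedom to keep a path while discarding the marks on it. Exogenous marks remove that freedom, so we need different queries for arbitrary instances.

**Definition 3.1.** Throughout this section, $T$ is a set of primes that contains $2$ and $3$. The query $\mathcal R_T$, over the single predicate $E$, is true in $D$ iff no prime in $T$ divides $g(D)$. □

The query is monotone, since adding tuples replaces $g(D)$ by one of its divisors. It is false on balanced instances.

**Example 3.1.** Let $D$ consist of three disjoint directed cycles of lengths $6$, $10$ and $15$, with all tuples endogenous. Let $\tau$ lie on the first cycle. A subinstance that satisfies $\mathcal R_T$ must contain the other two cycles, because $2,3\in T$. Those two cycles suffice unless $5\in T$. So $\tau$ is a cause iff $5\in T$. □

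### 3.1 BACKGROUND ON LABELLED PATHS AND AUTOMATA

Suppose that the edges of a directed multigraph are labelled by elements of an abelian group. The *value* of a walk is the sum of the labels traversed forwards minus the sum of those traversed backwards.

**Theorem 3.1** (Huynh, 2009; Huynh, 2026, Theorem 1.1). *Fix a finite abelian group and an integer $k$. Given a labelled graph, distinct vertices $s_1,t_1,\dots,s_k,t_k$ and group elements $\gamma_1,\dots,\gamma_k$, one can decide in polynomial time whether there are $k$ vertex-disjoint paths, the $i$-th going from $s_i$ to $t_i$ with value $\gamma_i$.*

**Theorem 3.2** (Hartmanis, 1972). *Every language decidable in logarithmic space is accepted by a deterministic finite automaton with finitely many two-way read-only heads, which stay on the input and its two endmarkers.*

### 3.2 DEFINABILITY IN LINEAR DATALOG

A *counter program* is a finite nondeterministic flow chart with finitely many counters, all initially $0$. Its instructions are $x:=0$, $x:=y$, $x:=x\pm1$ and **assert** $x=0$. A failed assertion ends the run without acceptance, and there is no test for $x\ne0$. Such a program can be run over $\mathbb Z/g\mathbb Z$ for any $g\ge0$.

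**Lemma 3.3.** *For every counter program there is a linear Datalog query $\Pi$ over $E$ with the following properties. If $D\models\Pi$, the counter program has an accepting run over $\mathbb Z/g(D)\mathbb Z$. If $g(D)>0$, the converse holds too.*

**Proof.** We describe a nondeterministic procedure with finitely many pebbles, which all start on the tail of one edge. It may place a pebble on any vertex, copy a pebble's position, move a pebble forwards or backwards along an edge, and assert that two pebbles coincide. Such a procedure is a linear Datalog program. Each control point becomes a predicate whose arguments are the pebble positions, and each instruction becomes one or two linear rules.

Put $g=g(D)$, and fix a level function $\lambda$ modulo $g$. One pebble $o$ never moves. A counter is a pebble $x$, and its value is $\lambda(x)-\lambda(o)$. Resetting and copying are immediate. The other instructions use the following subroutines.

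- *Slide $x$.* Repeat the following any number of times. Place two auxiliary pebbles $y,y'$ on one vertex. Move them for any number of steps, in each step both forwards or both backwards. Assert $y=x$, and set $x:=y'$.
- *Increment $x$.* Slide $x$, and then move it forwards. Decrementing is symmetric.
- *Assert $x=0$.* Repeat the following any number of times. Place two further pebbles $z,z'$ on one vertex. Move $z$ along a walk, incrementing $x$ at each forward step and decrementing it at each backward step. Assert $z=z'$. After the last repetition, slide $x$ and assert $x=o$.

Sliding moves $x$ along a walk of net length $0$, and closed walks have net length divisible by $g$. So every completed subroutine has the intended effect on values. This proves the first claim.

For the converse, we first show that sliding can take $x$ to the end of any walk of net length $0$. This is the classical mountain-climbing argument (see Goodman et al., 1989). The *height* of a position on the walk is the net length of the part before it. By cutting at the returns to height $0$, and by symmetry, we may assume that the walk is nonempty and all heights are nonnegative.

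Cut the walk at a highest position, of height $h$, and reverse the second part. We obtain walks $x_0,\dots,x_r$ and $x'_0,\dots,x'_{r'}$ with $x_r=x'_{r'}$. Both go from height $0$ to height $h$ and stay in $[0,h]$. Form a graph on the pairs $(i,j)$ of positions of equal height, joining two pairs when both coordinates differ by exactly one.

The degree of $(i,j)$ is $a^+b^++a^-b^-$. Here $a^+$ and $a^-$ count the higher and lower neighbours of $i$, and $b^+$ and $b^-$ those of $j$.

- If both positions are interior, then $a^+\equiv a^-$ and $b^+\equiv b^-$ modulo $2$, so the degree is even.
- If exactly one is interior, it has height $0$ or $h$. Its two counts are then $0$ and $2$, so the degree is even.
- The remaining pairs, $(0,0)$ and $(r,r')$, have degree $1$.

So $(0,0)$ and $(r,r')$ lie in one component. A path from $(r,r')$ to $(0,0)$ gives the required moves of $y$ and $y'$.

Now let $g>0$, and start in an unbalanced component. The counter pebbles stay in it. From each of its vertices there are walks of positive and of negative net length. The first step to height $1$, or to height $-1$, on such a walk shows that incrementing and decrementing are always possible.

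Suppose that $x$ has value $0$. A walk from $x$ to $o$ then has a net length $j$ divisible by $g$. By Bézout's identity, $j$ is a sum of net lengths of cycles of $D$, with repetitions and reversals allowed. Traversing these cycles with $z$ moves $x$ along a walk of net length $j$. Its new position is joined to $o$ by a walk of net length $0$, so the final slide can reach $o$. Hence every accepting run can be simulated. □

In the next proof, invertibility takes the place of the missing test for being nonzero. This is a familiar way of treating a ring as if it were a field (cf. Della Dora et al., 1985).

**Proposition 3.4.** *If $\{1^p\mid p\in T\}$ is decidable in logarithmic space, then $\mathcal R_T$ is definable in linear Datalog.*

**Proof.** A counter program can add $y$ to $x$. It copies $y$ to $z$, repeats "decrement $z$, increment $x$" any number of times, and asserts $z=0$. Subtraction is symmetric, and multiplication is repeated addition. Over $\mathbb Z/g\mathbb Z$ with $g>0$, these routines can always finish, and every finishing run gives the correct result. An element is guessed by incrementing any number of times. So we have two subroutines:

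- $\mathit{Div}(a,x)$: guess $u$, and assert $x=au$.
- $\mathit{Inv}(a,x)$: guess $u$ and $v$, and assert $xv=1+au$.

By Theorem 3.2, some multihead automaton accepts $1^{n-2}$ iff $n\notin T$, for $n\ge2$. Its endmarkers are in cells $0$ and $n-1$. The subroutine $\mathit{Check}(a)$ simulates this automaton, with one counter per head, and returns if the automaton accepts. To read the symbol under a head $h$, it guesses the symbol and confirms it as follows:

- the left endmarker by $\mathit{Div}(a,h)$;
- the right endmarker by $\mathit{Div}(a,h+1)$;
- the letter $1$ by $\mathit{Inv}(a,h)$ and $\mathit{Inv}(a,h+1)$.

Let $p$ be a prime divisor of $g>0$, and let $a=p$ in $\mathbb Z/g\mathbb Z$. Then $\mathit{Div}(a,x)$ can succeed iff $p\mid x$, and $\mathit{Inv}(a,x)$ can succeed iff $p\nmid x$. So the simulation follows the computation on $1^{p-2}$, and
$$\mathit{Check}(p)\text{ can return over }\mathbb Z/g\mathbb Z\iff p\notin T.\tag{2}$$

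The main program sets $b:=1$. It repeats "guess $a$; $\mathit{Check}(a)$; $b:=ab$" any number of times. Then it asserts $b=0$ and accepts.

If no prime in $T$ divides $g$, then $g>0$. By (2), guessing the prime factors of $g$ with multiplicity gives an accepting run.

Suppose instead that $p\in T$ divides $g$, where possibly $g=0$. An accepting run over $\mathbb Z/g\mathbb Z$ would reduce to an accepting run over the field $\mathbb Z/p\mathbb Z$. There $\mathit{Check}(0)$ cannot return, by (2), so $b$ never becomes $0$. Hence there is no accepting run. Lemma 3.3 now gives the required query. □

### 3.3 HARD AND TRACTABLE CASES

We extend Example 3.1 with the usual encoding of Hamiltonian paths by net lengths (see Kawase et al., 2020).

**Proposition 3.5.** *If $T$ contains all but finitely many primes, then $\mathcal{CDP}^e(\mathcal R_T)$ and $\mathcal{CDP}(\mathcal R_T)$ are NP-complete.*

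**Proof.** Both problems are in NP, since $\mathcal R_T$ is a Datalog query by Proposition 3.4. Let $H$ be a loopless digraph with $n$ vertices, among them $s\ne t$. We reduce from the existence of a directed Hamiltonian path from $s$ to $t$.

By Bertrand's postulate we can find $p\in T$ with $2n<p=O(n)$. Let $D$, with all tuples endogenous, be the disjoint union of:

- a directed cycle $Z_1$ of length $6$, which contains $\tau$;
- a directed cycle $Z_2$ of length $2p$;
- the graph $H'$ obtained from $H$ by replacing each arc with a directed path of length $6$, and adding a directed path $R$ from $t$ to $s$ of length $3p-6(n-1)$.

A cycle of $H'$ that avoids the edges of $R$ has net length divisible by $6$. A cycle through $R$ comes from a path in $H$ from $s$ to $t$, of some net length $j$ with $|j|\le n-1$. The net length of this cycle is $3p-6(n-1-j)$, an odd multiple of $3$. Since $p\ge5$ and $0\le n-1-j<p$, it is divisible by $p$ iff $j=n-1$. This happens iff the path is a directed Hamiltonian path.

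If such a path exists, let $S$ consist of its cycle, $Z_1$ and $Z_2$. Then $g(S)=\gcd(3p,6,2p)=1$ and $g(S\setminus\{\tau\})=p$. So $\tau$ is a cause.

Conversely, suppose that $S\subseteq D$ satisfies $\mathcal R_T$ and $S\setminus\{\tau\}$ does not. Since $3\nmid g(S)$, the instance $S$ contains $Z_2$. Since $2\nmid g(S)$, it contains a cycle through $R$. Both cycles lie in $S\setminus\{\tau\}$, so some prime divides both of their net lengths. This prime is odd and divides $2p$, so it is $p$. Hence the Hamiltonian path exists. □

For finite $T$ the diagnoses are still of unbounded size, but they have only finitely many shapes.

**Proposition 3.6.** *If $T$ is finite, then $\mathcal{CDP}(\mathcal R_T)\in\mathrm P$.*

**Proof.** Let $t=|T|$, let $\mu$ be the product of the primes in $T$, and let $(D,\tau)$ be an input.

We first contract the exogenous tuples. Regard $D^x$ as a graph on the whole active domain. Choose a spanning forest of it, and an integer level function $\pi$ of this forest. Compute $T'=\{p\in T\mid p\text{ divides }g(D^x)\}$, by testing whether $\pi$ is a level function of $D^x$ modulo $p$.

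Let $G$ be the multigraph whose vertices are the components of $D^x$. Each endogenous tuple $E(u,v)$ gives an edge from the component of $u$ to that of $v$, with label $\pi(u)+1-\pi(v)\in\mathbb Z/\mu\mathbb Z$.

For $p\in T'$, the level functions of $D^x$ modulo $p$ are obtained from $\pi$ by adding a constant on each component. Such a function respects an endogenous edge iff the constant at its head minus the constant at its tail equals its label modulo $p$. Hence, for $S\subseteq D^n$, the prime $p$ divides $g(D^x\cup S)$ iff all cycles of $S$ in $G$ have value $0$ modulo $p$. The primes in $T\setminus T'$ never divide $g(D^x\cup S)$.

Call a labelled graph *sufficient* if, for each $p\in T'$, it has a cycle whose value is nonzero modulo $p$. We have shown that $D^x\cup S\models\mathcal R_T$ iff $S$ is sufficient.

Let $S$ be a diagnosis that contains $\tau$, viewed as a subgraph of $G$, and fix a spanning forest of $S$. For each $p\in T'$, some fundamental cycle has a nonzero value modulo $p$. By minimality, $S$ is a union of at most $t$ fundamental cycles. So it has minimum degree at least $2$ and cycle rank at most $t$.

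Suppress the vertices of degree $2$ other than the ends of $\tau$, keeping at least one vertex in each component. Label each new edge by the value of the path that it replaces. A connected graph of cycle rank $c$ and minimum degree at least $3$ has at most $3c-3$ edges, and keeping the ends of $\tau$ costs at most two more edges. So the resulting graph $J$ has at most $3t+2$ edges. If $e$ is the edge that corresponds to $\tau$, then $J$ is sufficient and $J-e$ is not.

Conversely, take any labelled pair $(J,e)$ with this last property. Suppose that $G$ contains a subdivision of $J$ whose paths have the prescribed values, and in which $e$ is the single edge $\tau$. That subgraph is sufficient, and ceases to be so when $\tau$ is removed. So $\tau$ is a cause.

It therefore suffices to look for such a subdivision for each of the constantly many pairs $(J,e)$ with at most $3t+2$ edges and no isolated vertices. We try all images of the vertices of $J$. For each edge of $J$ other than $e$, we try all realizations with at most two edges, and all choices of the first and last edges of a longer realization. We discard the choices that overlap improperly or give a short realization the wrong value. There are polynomially many choices.

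For each choice, delete the images of the vertices of $J$ and the inner vertices of the short realizations. It remains to join at most $3t+1$ pairs of distinct vertices by disjoint paths with prescribed values in $\mathbb Z/\mu\mathbb Z$. Theorem 3.1 decides this in polynomial time. □

### 3.4 INTERMEDIATE COMPLEXITY

We now alternate between the two cases, using the delayed diagonalization of Ladner (1975).

**Theorem 3.7.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $L_1,\dots,L_r$, with $r\ge1$, be decidable problems outside $\mathrm P$. There is a linear Datalog query $\Pi$ over one binary predicate such that:*

*(a) $\mathcal{CDP}^e(\Pi)\notin\mathrm P$, and hence $\mathcal{CDP}(\Pi)\notin\mathrm P$;*

*(b) no $L_j$ is polynomial-time Turing reducible to $\mathcal{CDP}(\Pi)$.*

**Proof.** Every subinstance $S$ of an input of length at most $N$ has $0\le g(S)\le N$. The query is false when $g(S)=0$, whatever $T$ is. Therefore, *on inputs of length at most $N$, both causality problems for $\mathcal R_T$ depend only on $T\cap[1,N]$*. Given this finite set, they can be decided by exhaustive search.

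We compute a sequence $3=n_0<n_1<n_2<\cdots$. The set $T$ will consist of $2$, $3$ and the primes in the intervals $(n_{2i},n_{2i+1}]$. Fix an effective enumeration of the polynomially clocked machines. Fix another of the pairs formed by a polynomially clocked oracle machine and one of the $L_j$.

*Stage $2i$.* The set $T\cap[1,n_{2i}]$ is known. Let $T^+$ be its union with all larger primes. By Proposition 3.5 and our assumption, $\mathcal{CDP}^e(\mathcal R_{T^+})\notin\mathrm P$. We search for an input on which the $i$-th machine answers this problem incorrectly. We choose $n_{2i+1}$ larger than $n_{2i}$ and than the length of that input. Since $T$ agrees with $T^+$ up to $n_{2i+1}$, the machine also fails for $T$.

*Stage $2i+1$.* Let $T^-=T\cap[1,n_{2i+1}]$. By Proposition 3.6, $\mathcal{CDP}(\mathcal R_{T^-})\in\mathrm P$. With this oracle, the machine of the $i$-th pair therefore fails to decide its problem $L_j$. We search for an input on which it errs. We choose $n_{2i+2}$ larger than $n_{2i+1}$ and than the lengths of all oracle queries made on that input. Since $T$ agrees with $T^-$ up to $n_{2i+2}$, the machine makes the same error with the oracle for $T$.

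Every search terminates, and the resulting $T$ satisfies (a) and (b) for $\mathcal R_T$. It remains to make $T$ decidable in logarithmic space in unary notation.

At each stage, choose the new number $n_j$ as a power of two whose exponent exceeds the number of tape cells that the construction has used so far. Then, for some constant $c$, the whole construction up to the writing of $n_j$ in binary uses at most $c\log n_j$ cells.

On input $1^p$ with $p>3$, test that $p$ is prime. Then simulate the construction until it first tries to use more than $c\log p$ cells. This eventually happens, because the $n_j$ are unbounded. By that time every $n_j<p$ has been written. The prime $p$ is in $T$ iff the largest $j$ with $n_j<p$ is even. All of this takes logarithmic space, so Proposition 3.4 provides a linear program $\Pi$ that defines $\mathcal R_T$. □

**Corollary 3.8.** *If $\mathrm P\ne\mathrm{NP}$, there are linear Datalog queries $\Pi_1,\Pi_2,\dots$ over one binary predicate such that the problems $\mathcal{CDP}(\Pi_i)$ are not in $\mathrm P$, are not NP-hard, and are pairwise inequivalent, even under polynomial-time Turing reductions.*

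**Proof.** Obtain $\Pi_i$ by applying Theorem 3.7 to satisfiability together with $\mathcal{CDP}(\Pi_1),\dots,\mathcal{CDP}(\Pi_{i-1})$. □

## 4 CONCLUSIONS

Without exogenous tuples, the causality problems of Datalog queries have exactly the complexities of prefix problems, up to disjunctive reductions. With or without exogenous tuples, a dichotomy between P and NP-completeness is impossible unless P = NP, even for linear programs. Since causes are the members of diagnoses, both statements also apply to relevance in Datalog abduction with the observation $\mathit{ans}$. The first concerns an empty extensional database, and the second an arbitrary one.

Prefix problems probably cannot be replaced by arbitrary NP problems in Theorem 2.10. If $L\equiv_d\mathcal{PRE}(V)$, then membership in $L$ is certified by a witness for one of the queries of the reduction, and such a certificate can be found with an oracle for $L$. Bellare and Goldwasser (1994) give an NP problem for which search does not reduce to decision, assuming that deterministic and nondeterministic double-exponential time differ. Bodirsky and Guzmán-Pro (2025) use the same observation for extensional existential second-order logic.

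Two questions remain open. With exogenous tuples, Proposition 2.9 shows that only the degrees of prefix problems can occur, but we have not shown that all of them do. Also, our programs are neither monadic nor guarded, so our results leave room for a dichotomy in those fragments.
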